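\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{Optimal Random Bailouts: Existence without Convexity and Sharp Rates for Graph Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the least capital that secures a random financial network when its allocation may depend on the scenario. Gonon, Meyer-Brandis and Weber (2024) proved that optimal allocations exist under convexity assumptions and that neural networks with node IDs approximate them in probability, without a rate. We strengthen both results. Existence needs no convexity, so it extends to bankruptcy costs, fire sales and Value at Risk.

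For the total payment shortfall in the Eisenberg--Noe model, we construct one graph neural network with $T$ layers, $O(T^2)$ weights and no node IDs that secures the system with at most $13\Gamma/T$ excess capital. Here $\Gamma$ bounds the total liabilities. The weights do not depend on the number of banks, the law of the network or the risk measure. The order $\Gamma/T$ is optimal, even with node IDs, random features and any fixed number of bits of global communication. With any positive bankruptcy costs, the worst-case excess is of order $\Gamma$ at every depth.
\end{abstract}

\noindent\textbf{Keywords:} systemic risk measure, financial network, bailout, bankruptcy costs, fire sales, graph neural network, approximation rate\\
\textbf{Mathematics Subject Classification (2020):} 68T07, 68W15, 91G45, 91G70

\section{Introduction}

A risk measure expresses the risk of a position as the capital that makes it acceptable \cite{ADEH}. In a banking system it also matters where that capital goes, since a well-placed injection can stop a cascade of defaults. This has led to systemic risk measures in which capital is added before losses are aggregated, either deterministically \cite{FRW} or scenario by scenario \cite{BFFM1,BFFM2}.

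Gonon, Meyer-Brandis and Weber \cite{GMW} developed the second approach for a network of $N$ banks with random assets $A$ and a random liability matrix $L$. Given an aggregation function $\Lambda$, a risk measure $\eta$ and a threshold $b$, they consider
\begin{align}\label{eq:rho}
\rho_b=\inf\Big\{c\ge0 \;\Big|\; \exists\, Y\in L^0(\R_+^N):\ \sum_{i=1}^N Y_i=c,\ \ \eta\big(\Lambda(A+Y,L)\big)\le b\Big\}.
\end{align}
Their main example is the total payment shortfall in the model of Eisenberg and Noe \cite{EN}. For convex $\Lambda$ and $\eta$ and integrable $L$, they show that the infimum is attained by a measurable function of the network \cite[Propositions 3.8 and 4.7]{GMW}. They then prove universal approximation in probability for (extended) permutation-equivariant neural networks, or (X)PENNs, with node IDs \cite[Section 5]{GMW}.

Two questions remain. The first, raised in the conclusion of \cite{GMW}, is how much of this theory survives for non-convex contagion mechanisms such as fire sales. The second is how large the neural network has to be. In \cite{GMW} it depends on $N$ and on the law of $(A,L)$, and its size is not bounded. The same authors later obtained rates for smooth functions on graphs of fixed size \cite{GMW2}. Optimal allocations, however, are in general not differentiable.

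Several other lines of work are close to ours. In the Eisenberg--Noe model, the best allocation of a fixed budget solves a linear program, for which \cite{LLPP} gives a distributed algorithm. With default costs, bailout problems become NP-hard \cite{LLPP,EW}, and deterministic allocations have been computed by mixed-integer programming \cite{AM}. Graph neural networks (GNNs) can represent solutions of linear programs \cite{CLWLY} and imitate interior-point methods \cite{QCM}.

The closest precursors of our upper bound are \cite{PDHGNet} and \cite{CHCMH}. They unroll the primal-dual method of Chambolle and Pock \cite{CP} into a neural network and obtain a saddle-point gap of order $1/T$, with constants that depend on the instance. We borrow this idea. To bound the error in \eqref{eq:rho}, we need in addition a constant that is uniform over all financial networks, and an output that meets the budget and the risk constraint exactly. Our lower bounds use indistinguishability arguments from distributed computing \cite{Linial,KMW,GS}, whose relevance to GNNs was shown in \cite{SYK,Loukas}.

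Write $\rho_b^\Phi$ for the capital required when the allocation is made by a rule $\Phi$. Our contributions are the following.
\begin{itemize}
\item Whenever $\rho_b$ is finite, it is attained for every decreasing, lower semicontinuous $\Lambda$ and every increasing $\eta$ that is continuous from below (Theorem \ref{thm:exist}). This covers bankruptcy costs and fire sales, and answers the existence part of the first question.
\item For the Eisenberg--Noe shortfall, an explicit GNN $\Phi_T$ with $T$ layers and $O(T^2)$ weights satisfies
\[
\rho_b\le\rho_b^{\Phi_T}\le\rho_b+\frac{13\,\Gamma}{T}
\]
for all $N$, all increasing $\eta$, all $b$ and all random networks with total liabilities at most $\Gamma$ (Theorem \ref{thm:upper} and Corollary \ref{cor:risk}). The underlying estimate holds in every scenario.
\item The order $\Gamma/T$ is optimal (Theorem \ref{thm:lower}). The lower bound allows unlimited width, node IDs, random features, arbitrary permutation-invariant global information and any fixed number of further global bits.
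\item Under any positive bankruptcy costs, no rule of this kind converges uniformly in $N$ (Theorem \ref{thm:costs}). Existence therefore extends beyond the convex case, whereas the rate does not.
\end{itemize}

Section \ref{sec:prelim} describes the clearing mechanisms, and Section \ref{sec:exist} proves existence. Section \ref{sec:upper} constructs the GNN, and Section \ref{sec:lower} contains the lower bounds. The classical results that we use are stated in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $[N]=\{1,\dots,N\}$ and $\R_{++}=(0,\infty)$. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of its entries. Inequalities, positive parts, products and quotients of vectors are taken componentwise, as is $\clip(t)=t^+-(t-1)^+$. Monotonicity is meant in the weak sense. The allocations of a budget $c\ge0$ form the simplex $\Delta_c=\{y\in\R_+^N\mid |y|=c\}$.

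A financial network consists of assets $a\in\R_{++}^N$ and a matrix $\ell\in\R_+^{N\times N}$ with zero diagonal, where bank $i$ owes $\ell_{ij}$ to bank $j$. We put
\[
\bar\ell_i=\sum_j\ell_{ij},\qquad \pi_{ij}=\ell_{ij}/\bar\ell_i,\qquad m_i=\sum_j(\ell_{ij}+\ell_{ji}),
\]
with $\pi_{ij}=0$ if $\bar\ell_i=0$. Note that $|m|=2|\ell|$.

\subsection{Clearing mechanisms}
We use a model that combines bankruptcy costs \cite{RV} with fire sales \cite{CFS}, in the manner of \cite{WW}. Fix a recovery parameter $\alpha\in[0,1]$ and a continuous, decreasing inverse demand function $\phi:\R_+\to[q_0,1]$, where $q_0>0$. Bank $i$ holds $\nu_i\ge0$ units of an illiquid asset. If this asset has price $q$ and each bank $j$ pays the fraction $x_j$ of its debt, the funds of bank $i$ are
\[
W_i=a_i+\nu_iq+\sum_j\ell_{ji}x_j .
\]
Define a map $\Psi=(\Psi_1,\dots,\Psi_{N+1})$ from $[0,1]^N\times[q_0,1]$ to itself by
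\begin{align*}
\Psi_i(x,q)&=\begin{cases}1,&W_i\ge\bar\ell_i,\\ \alpha W_i/\bar\ell_i,&W_i<\bar\ell_i,\end{cases}\qquad i\in[N],\\
\Psi_{N+1}(x,q)&=\phi\Big(\sum_i\min\Big\{\nu_i,\ \frac1q\Big(\bar\ell_i-a_i-\sum_j\ell_{ji}x_j\Big)^+\Big\}\Big).
\end{align*}
This map is increasing in $(x,q)$ and in $a$. By Theorem \ref{thm:tarski}, it has a greatest fixed point $(x^*,q^*)$.

\begin{defn}\label{def:shortfall}
The total payment shortfall is $\Lambda(a,(\ell,\nu))=\sum_i\bar\ell_i(1-x_i^*)$. For $\nu=0$ we denote it by $\Lambda_\alpha(a,\ell)$.
\end{defn}
Thus $\Lambda_1$ is the Eisenberg--Noe shortfall used in \cite{GMW}, and $\Lambda_\alpha$ with $\alpha<1$ is the shortfall under proportional bankruptcy costs.

\subsection{Aggregation functions}
Let $e$ collect all data of the network other than $a$, and let it range over a Borel subset $\mathcal E$ of a Euclidean space.

\begin{assume}\label{ass:agg}
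The function $\Lambda:\R_{++}^N\times\mathcal E\to\R_+$ is Borel. It is decreasing and lower semicontinuous in its first argument.
\end{assume}

\begin{prop}\label{prop:lsc}
The total payment shortfall, with $e=(\ell,\nu)$, satisfies Assumption \ref{ass:agg}.
\end{prop}
\begin{proof}
By Theorem \ref{thm:tarski}, $(x^*,q^*)$ is the greatest $w$ with $w\le\Psi(w)$. It is therefore increasing in $a$, and $\Lambda$ is decreasing in $a$.

As a function of $(x,q,a,e)$, the component $\Psi_{N+1}$ is continuous. For $i\in[N]$, the component $\Psi_i$ is continuous on the relatively open set $\{W_i<\bar\ell_i\}$ and takes its maximal value elsewhere. So all components are upper semicontinuous.

Let $(a^k,e^k)\to(a,e)$, and let $w$ be a limit point of the corresponding greatest fixed points. Upper semicontinuity gives $w\le\Psi(w)$ for the data $(a,e)$, so $w\le(x^*,q^*)$. Hence $\liminf_k\Lambda(a^k,e^k)\ge\Lambda(a,e)$. Thus $\Lambda$ is jointly lower semicontinuous, and in particular Borel.
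\end{proof}

\section{Existence of optimal random allocations}\label{sec:exist}

Let $(A,E)$ be a random element of $\R_{++}^N\times\mathcal E$, and define $\rho_b$ by \eqref{eq:rho} with $E$ in place of $L$. The functional $\eta$ need only be defined on the random variables $X$ with $0\le X\le\Lambda(A,E)$. We call it \emph{continuous from below} if $X_k\uparrow X$ in this set implies $\eta(X_k)\to\eta(X)$. The least loss achievable with budget $c$ is
\[
v(c;a,e)=\min_{y\in\Delta_c}\Lambda(a+y,e).
\]
Minimisation scenario by scenario already appears in \cite[Proposition 4.7]{GMW}, for a fixed budget. Together with right-continuity in the budget, it replaces the convex combinations on which the existence proof of \cite{GMW} relies.

\begin{thm}\label{thm:exist}
Under Assumption \ref{ass:agg}, there is a Borel map $H$, depending only on $\Lambda$, with $H(c,a,e)\in\Delta_c$ and the following properties.
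\begin{enumerate}[label=(\roman*)]
\item If $\eta$ is increasing, then $\rho_b=\inf\{c\ge0\mid\eta(v(c;A,E))\le b\}$.
\item If $\eta$ is also continuous from below and $\rho_b<\infty$, then $Y^*=H(\rho_b,A,E)$ is optimal. That is, $|Y^*|=\rho_b$ and $\eta(\Lambda(A+Y^*,E))\le b$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:BP} to the function $((c,a,e),y)\mapsto\Lambda(a+y,e)$ on the Borel set where $y\in\Delta_c$. It gives a Borel map $H$ with $H(c,a,e)\in\Delta_c$ and $\Lambda(a+H(c,a,e),e)=v(c;a,e)$. Every random $Y\in\Delta_c$ satisfies $\Lambda(A+Y,E)\ge v(c;A,E)$, with equality for $Y=H(c,A,E)$. This proves (i).

Fix $(a,e)$. Since $\Lambda$ is decreasing, so is $v$ as a function of $c$. Let $c_k\downarrow c$. A subsequence of $H(c_k,a,e)$ converges to some $y\in\Delta_c$, and lower semicontinuity yields
\[
v(c;a,e)\le\Lambda(a+y,e)\le\lim_k v(c_k;a,e)\le v(c;a,e).
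\]
Now use (i) to choose $c_k\downarrow\rho_b$ with $\eta(v(c_k;A,E))\le b$. Then $v(c_k;A,E)\uparrow v(\rho_b;A,E)$. Continuity from below gives $\eta(v(\rho_b;A,E))\le b$, which is (ii).
\end{proof}

\begin{rem}\label{rem:compare}
For Borel $\Lambda$, the theorem contains the existence result of \cite{GMW}. There $\Lambda$ is convex on $\R_{++}^N$, hence continuous, and $\Lambda(A,L)$ is integrable. Moreover, $\eta$ is real-valued, increasing and convex on $L^1$. Such a functional is $L^1$-continuous \cite{BF}, hence continuous from below.

The theorem also applies to Value at Risk, $\eta(X)=\inf\{t\mid\mathbb P(X>t)\le p\}$, because $X_k\uparrow X$ implies $\mathbb P(X_k>t)\uparrow\mathbb P(X>t)$.
\end{rem}

\begin{rem}\label{rem:finite}
In Definition \ref{def:shortfall}, an allocation $y\ge\bar\ell$ prevents all defaults. Hence $v(c;A,E)\le|L|\mathbf 1_{\{|L|>c\}}$. It follows that $\rho_b<\infty$ if $L$ is bounded and $\eta(0)\le b$. The same holds if $L$ is integrable, $\eta$ is $L^1$-continuous and $\eta(0)<b$.
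\end{rem}

\section{Approximation via graph neural networks}\label{sec:upper}

\subsection{Allocation rules}
An \emph{allocation rule} $\Phi$ computes, measurably from $(c,a,\ell)$, a vector of scores $S\in\R_+^N$. It returns $\Phi(c,a,\ell)=cS/|S|$, or the equal split of $c$ if $S=0$. A softmax output layer is of this form. The capital required by the rule is
\[
\rho_b^\Phi=\inf\big\{c\ge0\mid\eta\big(\Lambda(A+\Phi(c,A,L),L)\big)\le b\big\}\ \ge\ \rho_b .
\]
Our architecture takes weighted sums over outgoing and incoming edges. Like a PENN, it ends with one sum over all banks.

\begin{defn}\label{def:GNN}
A GNN rule with $T$ layers is given by feedforward ReLU networks $f_1,\dots,f_T,g$. Banks with $m_i=0$ are left out and have score zero. For all other banks, $h_i^0=(a_i/m_i,1)$ and
\begin{align*}
h_i^{t}&=f_t\Big(h_i^{t-1},\ \sum_j\frac{\ell_{ij}}{m_i}(h_i^{t-1},h_j^{t-1}),\ \sum_j\frac{\ell_{ji}}{m_i}(h_i^{t-1},h_j^{t-1})\Big),\qquad t\in[T],\\
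S_i&=m_i\Big\langle h_i^T,\ g\Big(\frac{c}{|\ell|},\ \sum_j\frac{m_j}{|\ell|}h_j^T\Big)\Big\rangle^+ .
\end{align*}
Its size is the number of non-zero weights of $f_1,\dots,f_T,g$.
\end{defn}
Such a rule is permutation-equivariant and is defined for all $N$ at once. For the rest of this section, $\Lambda=\Lambda_1$.

\begin{thm}\label{thm:upper}
For every $T\ge9$ there is a GNN rule $\Phi_T$, with at most $T$ layers and size $O(T^2)$, such that
\[
\Lambda_1\big(a+\Phi_T(c,a,\ell),\ell\big)\le v\Big(\Big(c-\frac{13|\ell|}{T}\Big)^+;a,\ell\Big)
\]
for every $N$, every financial network $(a,\ell)$ and every $c\ge0$.
\end{thm}
In words, the rule does at least as well as a perfect planner whose budget is smaller by $13|\ell|/T$. The proof occupies the next two subsections. The layers solve the problem for a grid of prices of shortfall, without reference to the budget. The final sum over all banks then selects a mixture of these solutions that fits the budget.

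\subsection{Reformulation as a saddle-point problem}
Fix $(a,\ell)$ and write $v(c)=v(c;a,\ell)$. The case $\ell=0$ is trivial. Banks with $m_i=0$ affect neither the shortfall nor $v$, so we omit them. For $x\in\R^N$ let
\[
(Kx)_i=\bar\ell_ix_i-\sum_j\ell_{ji}x_j,\qquad d(x)=Kx-a,
\]
and put $F(x)=|d(x)^+|$ and $\beta(x)=\sum_i\bar\ell_i(1-x_i)$. For repayment fractions $x\in[0,1]^N$, the number $F(x)$ is the capital needed to sustain them and $\beta(x)$ is their shortfall.

When the assets are $a+y$, the inequalities $x_i\le\Psi_i(x,q)$, $i\in[N]$, are equivalent to $d(x)\le y$. Theorem \ref{thm:tarski} therefore gives the known linear programming description \cite{EN,LLPP}
\begin{align}\label{eq:LP}
\begin{split}
\Lambda_1(a+y,\ell)&=\min\{\beta(x)\mid x\in[0,1]^N,\ d(x)\le y\},\\
v(c)&=\min\{\beta(x)\mid x\in[0,1]^N,\ F(x)\le c\}.
\end{split}
\end{align}
Both functions are convex and decreasing, and $v(0)\le|\ell|$. Since $d(x)\le\bar\ell$ on $[0,1]^N$, we have $v(c)=0$ for $c\ge|\ell|$.

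Given a price $\mu\in[0,1]$, start from $x^0=z^0=(\frac12,\dots,\frac12)$ and iterate
\begin{align}\label{eq:iter}
\begin{split}
x^{t+1}&=\clip\Big(x^t-\frac{K^\top z^t-\mu\bar\ell}{2m}\Big),\\
z^{t+1}&=\clip\Big(z^t+\frac{d(2x^{t+1}-x^t)}{2m}\Big).
\end{split}
\end{align}
This is the method of \cite{CP} with diagonal preconditioning \cite{PC}. We give the standard convergence argument in full in order to identify its constant.

\begin{lem}\label{lem:pd}
The average $\bar x=\frac1n\sum_{t=1}^nx^t$ satisfies
\[
F(\bar x)+\mu\beta(\bar x)\le F(x)+\mu\beta(x)+\frac{2|\ell|}{n}\qquad\text{for all }x\in[0,1]^N.
\]
\end{lem}
\begin{proof}
Let $\cL(x,z)=\langle d(x),z\rangle+\mu\beta(x)$, so that $\max_{z\in[0,1]^N}\cL(x,z)=F(x)+\mu\beta(x)$. With $\|x\|^2=\sum_im_ix_i^2$, we have for all $x,z\in\R^N$
\[
|\langle Kx,z\rangle|=\Big|\sum_{i,j}\ell_{ij}x_i(z_i-z_j)\Big|\le\sum_{i,j}\ell_{ij}\Big(x_i^2+\frac{z_i^2+z_j^2}{2}\Big)\le\|x\|^2+\|z\|^2 .
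\]
The quadratic form $Q(x,z)=2\|x\|^2+2\|z\|^2-2\langle Kx,z\rangle$ thus satisfies
\[
0\le Q(x,z)\le4(\|x\|^2+\|z\|^2).
\]
Let $w=(x,z)\in[0,1]^{2N}$ and $w^t=(x^t,z^t)$, and write $(\dot x,\dot z)=w^{t+1}-w^t$. As $\clip$ is the projection onto $[0,1]$, we have $(\clip(s)-s)(u-\clip(s))\ge0$ for $u\in[0,1]$. Apply this to each coordinate of \eqref{eq:iter}, multiply by $2m_i$ and sum. This gives
\begin{align*}
\langle2m\dot x-K^\top\dot z,\,x-x^{t+1}\rangle&\ge\cL(x^{t+1},z^{t+1})-\cL(x,z^{t+1}),\\
\langle2m\dot z-K\dot x,\,z-z^{t+1}\rangle&\ge\cL(x^{t+1},z)-\cL(x^{t+1},z^{t+1}).
\end{align*}
The left-hand sides add up to the symmetric bilinear form of $Q$, evaluated at $w^{t+1}-w^t$ and $w-w^{t+1}$. Since $Q\ge0$, it follows that
\[
\cL(x^{t+1},z)-\cL(x,z^{t+1})\le\tfrac12Q(w-w^t)-\tfrac12Q(w-w^{t+1}).
\]
All entries of $w-w^0$ lie in $[-\frac12,\frac12]$, so $Q(w-w^0)\le2|m|=4|\ell|$. Averaging over $t=0,\dots,n-1$ yields $\cL(\bar x,z)\le F(x)+\mu\beta(x)+2|\ell|/n$. It remains to maximise over $z$.
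\end{proof}

\subsection{Construction of the neural network}
Let $n\ge4$, $\delta=|\ell|/n$ and $\mu_k=k/n$. For $0<k<n$, let $x^{(k)}$ be the average from Lemma \ref{lem:pd} with $\mu=\mu_k$. Set $x^{(0)}=0$ and $x^{(n)}=\mathbf 1$. Define allocations
\[
y^k=d(x^{(k)})^+\quad(0\le k\le n),\qquad y^{n+1}=m .
\]
Then $y^0=0$ and $0\le y^k\le m$. The next lemma shows that every point of the polygonal path through these allocations is nearly optimal for its own budget.

\begin{lem}\label{lem:path}
If $y$ is a convex combination of $y^{k-1}$ and $y^k$ for some $k\in[n+1]$, then
\[
\Lambda_1(a+y,\ell)\le v\big((|y|-3\delta)^+\big).
\]
\end{lem}
\begin{proof}
If $k=n+1$, then $y\ge d(\mathbf 1)$ and the shortfall vanishes by \eqref{eq:LP}. If $|y|\le3\delta$, the claim follows from monotonicity. Assume from now on that $k\le n$ and $|y|>3\delta$.

For $0\le j\le n$ and $x\in[0,1]^N$, we have
\[
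|y^j|+\mu_j\beta(x^{(j)})\le F(x)+\mu_j\beta(x)+2\delta .
\]
For $0<j<n$ this is Lemma \ref{lem:pd}, and for $j=0$ it is trivial. For $j=n$ it follows from $d_i(\mathbf 1)\le d_i(x)+\bar\ell_i(1-x_i)$. Since $0\le\beta\le|\ell|$, we obtain for both $j=k-1$ and $j=k$
\[
|y^j|+\mu_k\beta(x^{(j)})\le F(x)+\mu_k\beta(x)+3\delta .
\]
Let $\hat x$ be the convex combination of $x^{(k-1)}$ and $x^{(k)}$ with the same coefficients as $y$. By \eqref{eq:LP}, choose $x$ with $F(x)\le|y|-3\delta$ and $\beta(x)=v(|y|-3\delta)$. Combining the two inequalities with these coefficients gives
\[
|y|+\mu_k\beta(\hat x)\le|y|+\mu_k\,v(|y|-3\delta).
\]
As $\mu_k>0$, we get $\beta(\hat x)\le v(|y|-3\delta)$. Finally, $d$ is affine, so $d(\hat x)\le y$. The claim follows from \eqref{eq:LP}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $n=\lfloor(T-1)/2\rfloor$. Then $n\ge4$ and $n\ge7T/18$, so $5\delta\le13|\ell|/T$.

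\emph{The layers.} We have
\begin{align*}
\frac{(K^\top z-\mu\bar\ell)_i}{m_i}&=\sum_j\frac{\ell_{ij}}{m_i}(z_i-z_j-\mu),\\
\frac{d_i(x)}{m_i}&=\sum_j\frac{\ell_{ij}}{m_i}x_i-\sum_j\frac{\ell_{ji}}{m_i}x_j-\frac{a_i}{m_i}.
\end{align*}
Let the state of bank $i$ retain $(a_i/m_i,1)$. For each of the prices $\mu_1,\dots,\mu_{n-1}$, let it also store the current and previous value of $x_i$, the current $z_i$ and the running sum of the $x_i$. The displayed expressions are then linear in the inputs of a layer, with coefficients that do not depend on the network. So each line of \eqref{eq:iter} is executed exactly, for all prices at once, by one layer with $O(n)$ weights. After $2n$ layers, one more layer of size $O(n)$ produces the final state
\[
h_i=(y_i^0/m_i,\dots,y_i^{n+1}/m_i).
\]
The inputs of $g$ are therefore $c/|\ell|$ and the numbers $|y^k|/|\ell|$.

\emph{The readout.} Divide each of the $n+1$ segments of the path into $2n$ equal parts. This gives a list of $O(n^2)$ grid points $p=\sum_k\theta_{p,k}y^k$, each with at most two non-zero coefficients. Their totals $|p|=\sum_k\theta_{p,k}|y^k|$ start at $0$, end at $2|\ell|$ and change by at most $\delta$ from one point to the next. Put
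\[
\hat c=\min\{(c-\delta)^+,2|\ell|\},\qquad \omega_p=\frac{1}{|\ell|}\Big(\delta-\big||p|-\hat c\big|\Big)^+,\qquad g_k=\sum_p\omega_p\theta_{p,k}.
\]
Since $\delta/|\ell|=1/n$, the vector $g=(g_0,\dots,g_{n+1})$ is computed from its inputs by a ReLU network with $O(n^2)$ weights. The resulting score vector is $S=\sum_p\omega_p\,p$.

\emph{The estimate.} We show that the shortfall is at most $v((c-5\delta)^+)$. For $c\le5\delta$ this holds for every allocation. Let $c>5\delta$, so that $\hat c>4\delta$. Some total $|p|$ is within $\delta/2$ of $\hat c$, so $\sum_p\omega_p>0$. Every $p$ with $\omega_p>0$ satisfies
\[
0<\hat c-\delta<|p|<\hat c+\delta\le c .
\]
The convex combination $\bar y=S/\sum_p\omega_p$ thus has $0<|\bar y|\le c$, and $\Phi_T(c,a,\ell)=c\bar y/|\bar y|\ge\bar y$. By monotonicity, convexity and Lemma \ref{lem:path},
\[
\Lambda_1(a+\Phi_T(c,a,\ell),\ell)\le v(\hat c-4\delta)=\max\{v(c-5\delta),\,v(2|\ell|-4\delta)\}.
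\]
The last term vanishes because $2|\ell|-4\delta\ge|\ell|$.
\end{proof}

\subsection{Approximation of the systemic risk measure}

\begin{cor}\label{cor:risk}
The rules $\Phi_T$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every network and every $c>0$,
\[
\Lambda_1(a+\Phi_T(c,a,\ell),\ell)\le v(c;a,\ell)+\frac{13|\ell|^2}{cT}.
\]
\item If $|L|\le\Gamma$ almost surely and $\eta$ is increasing, then $\rho_b\le\rho_b^{\Phi_T}\le\rho_b+13\Gamma/T$.
\item Assume, as in \cite{GMW}, that $L$ is integrable, $b>0$, and $\eta:L^1\to\R$ is increasing and convex with $\eta(0)=0$. Then $\rho_b^{\Phi_T}\to\rho_b$ as $T\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
For $0\le c'\le c$, convexity gives $v(c')\le v(c)+(1-c'/c)|\ell|$. With Theorem \ref{thm:upper}, this proves (i).

If $\eta(v(c;A,L))\le b$, then Theorem \ref{thm:upper} shows that $\Phi_T$ meets the risk constraint with the budget $c+13\Gamma/T$. So (ii) follows from Theorem \ref{thm:exist}(i).

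For (iii), the function $I(c)=\eta(v(c;A,L))$ is convex. By Remarks \ref{rem:compare} and \ref{rem:finite} it tends to $0$ as $c\to\infty$, and by Theorem \ref{thm:exist} it satisfies $I(\rho_b)\le b$. Hence $I(c)<b$ for every $c>\rho_b$. For such $c$, part (i) and domination by $|L|$ show that the shortfall under $\Phi_T$ converges to $v(c;A,L)$ in $L^1$. By continuity of $\eta$, we get $\rho_b^{\Phi_T}\le c$ for all large $T$.
\end{proof}

\section{Lower bounds for message passing}\label{sec:lower}

\subsection{Local allocation rules}
The lower bounds hold for a much larger class than that of Definition \ref{def:GNN}. Call $i$ and $j$ adjacent if $\ell_{ij}+\ell_{ji}>0$. The neighbourhood $\mathcal N_T(i)$ consists of the labels and assets of all banks within distance $T$ of $i$, together with their rows and columns of $\ell$.

\begin{defn}
A rule is $(T,B)$-local if its scores have the form
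\[
S_i=\mathsf s_i\big(\xi,c,R,R',\mathcal N_T(i)\big).
\]
Here $\xi$ is a random seed, independent of the network, and $R$ and $R'$ are functions of $(\xi,c,a,\ell)$. The function $R$ is invariant under relabelling the banks, and $R'$ takes values in $\{0,1\}^B$. Apart from measurability, $\mathsf s_i$, $R$ and $R'$ are otherwise arbitrary. In particular, they may be chosen with knowledge of the law of the network.
\end{defn}

A $T$-layer GNN without node IDs is $(T,0)$-local, even if each layer has real-valued global readouts, since these are invariant. The same holds for $T$ stacked (X)PENNs without IDs: a sum over non-neighbours is determined by the bank's own state, the states of its neighbours and the multiset of all states. A GNN with node IDs or random features is $(T,B)$-local if its global readouts carry $B$ bits in total. Messages along edges are unrestricted, and the final normalisation is not counted. Some limit on $B$ is necessary, because with IDs a single unrestricted sum can encode the whole graph \cite[Proposition 5.7]{GMW}.

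Throughout this section, $\eta$ is increasing, satisfies $\eta(X)\ge\E[X]$ for bounded $X$, and maps each constant to itself. Examples are the expectation, Average Value at Risk and the entropic risk measure.

\subsection{The Eisenberg--Noe model}
The parameter $r$ below sets the ratio of total liabilities to systemic risk. The theorem shows that parts (i) and (ii) of Corollary \ref{cor:risk} are sharp up to constants for every order of this ratio between $1$ and $T$.

\begin{thm}\label{thm:lower}
Let $\Lambda=\Lambda_1$, and let $T\ge r\ge1$ and $B\ge0$ be integers. There are $b>0$ and a random network with $N\le4100\,T(B+1)$ banks and constant $|L|=\Gamma$ such that
\[
\frac{\Gamma}{88r}\le\rho_b\le\frac{\Gamma}{8r},\qquad v(\rho_b;A,L)=b,
\]
and every $(T,B)$-local rule $\Phi$ satisfies
\[
\rho_b^\Phi\ge\rho_b+\frac{\Gamma}{3200\,T},\qquad
\E\big[\Lambda_1(A+\Phi(\rho_b,A,L),L)\big]\ge b+10^{-5}\frac{\Gamma^2}{\rho_bT}.
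\]
\end{thm}
\begin{proof}
We build long rows of debtors in which every second one should be rescued. Whether the middle debtor is among them depends on the two ends of the row, which it cannot see.

\emph{Step 1: the network.} Let $n=\lceil T/(2r)\rceil$, so that $T/2\le nr\le3T/2$. A \emph{block} contains debtors $D_j$ and splitters $P_j$ for $1\le j\le2n+2$, and junctions $J_j$ and sinks $Z_j$ for $0\le j\le2n+2$. They are joined by the following internally disjoint directed paths, whose interior vertices are further banks:
\begin{itemize}
\item a path of length $r$ from $D_j$ to $P_j$, whose first $r$ banks form the \emph{stem} of $D_j$;
\item two \emph{branches} of length $r$, from $P_j$ to $J_{j-1}$ and from $P_j$ to $J_j$;
\item a \emph{tail} of length $2r$ from $J_j$ to $Z_j$.
\end{itemize}
Each bank other than a sink owes equal amounts to its one or two successors. A debtor owes $3$. A junction has assets $1$ and owes the sum of its claims. A sink has assets $1$ and owes nothing. Every remaining bank has assets $1/r$ and owes the sum of its claims plus $1/r$.

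One of $D_1$ and $D_{2n+2}$, chosen by a fair coin, has assets $3$. The other $2n+1$ debtors have assets $1$ and are called \emph{active}. Number their positions $1,\dots,2n+1$ from left to right. The \emph{marked} debtor $D_{n+1}$ has position $n$ or $n+1$. Let $\sigma=1$ if this position is even and $\sigma=0$ otherwise, so that $\sigma$ is a fair bit.

The network consists of $M=10B+100$ independent blocks. Its liability matrix is deterministic. The two versions of a block are mirror images, so all realisations are relabellings of one network.

Each bank other than a sink owes between $2$ and $8$. A block has $(2n+2)(3r-1)+2r(2n+3)$ such banks, a number between $8nr$ and $22nr$. It has at most $27nr$ banks in all. This gives the bound on $N$, and
\begin{align}\label{eq:Gamma}
16nrM\le\Gamma\le176nrM\le264\,TM .
\end{align}

\emph{Step 2: a good allocation.} Consider one block and let $s=d(\mathbf 1)$. Then $s_i=2$ at active debtors, $s_i=-1$ at junctions, $s_i<0$ at sinks and $s_i=0$ elsewhere. In the variables $u_i=\bar\ell_i(1-x_i)$, formula \eqref{eq:LP} says that the shortfall under an allocation $y$ is the least $|u|$ subject to $0\le u\le\bar\ell$ and
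\begin{align}\label{eq:u}
u+y\ge s+\pi^\top u .
\end{align}
Give $2$ units to each of the $n$ active debtors in even position. For each one in odd position, put $u=2$ on its stem and splitter and $u=1$ in the interior of its branches. Put $u=0$ elsewhere. At every junction $(\pi^\top u)_i\le1$, and \eqref{eq:u} holds. So the capital $2n$ achieves a shortfall of at most $4r(n+1)$.

\emph{Step 3: the cost of a wrong decision.} Let $y\ge0$ be any allocation on the block, and let $u$ be a minimiser in \eqref{eq:u}. Let $w$ be the capital placed on the marked stem. Call the block \emph{wrong} if $\mathbf 1_{\{w\ge1\}}\ne\sigma$. We claim that
\begin{align}\label{eq:block}
|u|+3r|y|\ge10nr+4r+r\,\mathbf 1_{\{\text{the block is wrong}\}}.
\end{align}
For any $z\ge0$, taking the inner product of \eqref{eq:u} with $z$ gives
\begin{align}\label{eq:dual}
|u|+3r|y|\ge\langle s,z\rangle+\sum_i(3r-z_i)y_i+\sum_i\big(1+(\pi z)_i-z_i\big)u_i .
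\end{align}

To choose $z$, let $p$ be the position of the marked debtor. If $p$ is odd, split the other $2n$ positions into $n$ pairs of consecutive positions. If $p$ is even, split each of $\{1,\dots,p\}$ and $\{p,\dots,2n+1\}$ in this way, which gives $n+1$ pairs. \emph{Select} the junction between the two debtors of each pair.

On the tail of a selected junction, including the junction itself, let $z_i$ be the distance to the sink. On the other tails let $z_i=0$. At all remaining banks, define
\[
z_i=\min\{3r,\,1+(\pi z)_i\}
\]
recursively, which is possible because the network is acyclic. All coefficients in the two sums in \eqref{eq:dual} are then non-negative.

Suppose that $k\in\{0,1,2\}$ of the junctions $J_{j-1},J_j$ are selected. Then $z$ equals $(1+k)r$ at $P_j$ and $\min\{3,2+k\}\,r$ at $D_j$. Every unmarked active debtor has $k=1$.

If $p$ is odd, the marked debtor has $k=0$, and
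\[
\langle s,z\rangle=2(2n\cdot3r+2r)-2rn=10nr+4r .
\]
On the marked stem $z\le2r$, so the first sum in \eqref{eq:dual} is at least $rw$. This is at least $r$ if the block is wrong.

If $p$ is even, the marked debtor has $k=2$, and
\[
\langle s,z\rangle=6r(2n+1)-2r(n+1)=10nr+4r .
\]
Now $z=3r$ on the marked stem and its splitter, so $1+(\pi z)_i-z_i=1$ on the stem. Following \eqref{eq:u} along the stem gives $u_i\ge2-w$ at each of its $r$ banks. The second sum is therefore at least $r(2-w)$, which exceeds $r$ if the block is wrong. This proves \eqref{eq:block}.

Put $c^*=2nM$ and $b=4r(n+1)M$, and let $V$ be the number of wrong blocks. Summing \eqref{eq:block} over the blocks gives, in every scenario and for every allocation $y$,
\begin{align}\label{eq:total}
\Lambda_1(A+y,L)+3r|y|\ge b+3rc^*+rV .
\end{align}
With Step 2 and the assumptions on $\eta$, this shows that $v(c^*;A,L)=b$ and $\rho_b=c^*$. The bounds on $\rho_b$ follow from \eqref{eq:Gamma}.

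\emph{Step 4: a local rule is often wrong.} Fix the budget $c$ and the seed $\xi$. The value of $R$ is the same in all scenarios. So is $\mathcal N_T(i)$ for each bank $i$ on a marked stem, since $D_1$ and $D_{2n+2}$ are at distance more than $2nr\ge T$ from it. Hence the total scores of the $M$ marked stems are determined by $R'$.

The set of blocks with $w\ge1$ is an upper level set of these totals, possibly empty or full. So the vector of decisions $\mathbf 1_{\{w\ge1\}}$ lies in a fixed set of at most $2^B(M+1)\le e^{M/8}$ vectors. Encode the decisions and the bits $\sigma$ by signs $\pm1$. Their inner product is $M-2V$, and Theorem \ref{thm:massart} gives
\[
\E[M-2V]\le\sqrt M\sqrt{2M/8}=M/2 .
\]
Thus $\E[V]\ge M/4$, and this remains true after averaging over $\xi$. By \eqref{eq:total},
\[
\E\big[\Lambda_1(A+\Phi(c,A,L),L)\big]\ge b-3r(c-c^*)+rM/4 .
\]
If the rule meets the risk constraint with budget $c$, then $c-c^*\ge M/12\ge\Gamma/(3168\,T)$ by \eqref{eq:Gamma}. For $c=c^*$, the expected shortfall exceeds $b$ by at least $rM/4$, while $\Gamma^2/(c^*T)\le88\cdot264\,rM$. Both assertions follow.
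\end{proof}

\begin{rem}
In Corollary \ref{cor:risk}(ii), the bound $\Gamma$ cannot be replaced by $\E|L|$. Take $\eta=\E$, use the network above with probability $p$, and set $L=0$ otherwise. With the threshold $pb$, the gap in Theorem \ref{thm:lower} is unchanged, while $\E|L|=p\Gamma$ is arbitrarily small.
\end{rem}

\subsection{Bankruptcy costs}
With bankruptcy costs, a bailout can encode a vertex cover. We use a device familiar from the theory of local algorithms: a regular graph of large girth looks locally like its bipartite double cover.

\begin{thm}\label{thm:costs}
Let $\Lambda=\Lambda_\alpha$ with $\alpha<1$, and let $T\ge1$ and $B\ge0$. There are $b>0$ and a random network with constant $|L|=\Gamma>0$ and finite $\rho_b$ such that every $(T,B)$-local rule $\Phi$ satisfies
\[
\rho_b^\Phi\ge\rho_b+10^{-6}(1-\alpha)\,\Gamma .
\]
\end{thm}
\begin{proof}
\emph{Step 1: the network.} By Theorem \ref{thm:bollobas}, there is a cubic graph $G$ with girth at least $T+3$, with $h$ vertices say, in which every vertex cover has at least $7h/13$ elements. Let $G'$ consist of two disjoint copies of $G$, and let $G''$ be the bipartite double cover of $G$. Both are cubic, with $2h$ vertices, $3h$ edges and girth at least $T+3$. The smallest vertex cover of $G'$ has size $\tau\ge14h/13$, whereas one side of $G''$ is a cover of size $h$.

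Put $\lambda_1=2/(1-\alpha)$ and $\lambda_2=1456/(1-\alpha)$. A block has one bank for each vertex and one for each edge of the disjoint union of $G'$ and $G''$. A vertex bank has assets $3\lambda_1-1$ and owes $\lambda_1$ to each of its three edge banks. An edge bank has assets $\lambda_2-2\lambda_1+3$ and owes $\lambda_2$ to a sink of its own, which has assets $1$.

Take $M$ blocks, where $M$ is chosen below. Each block has a fixed set of labels, assigned to its banks by a uniformly random bijection, independently across blocks. The total liabilities are
\[
\Gamma=(12\lambda_1+6\lambda_2)hM=\frac{8760\,hM}{1-\alpha}.
\]

\emph{Step 2: bailouts and vertex covers.} Given an allocation $y$, let $U$ be the set of vertex banks with $y_i\ge1$. These pay in full. Every other vertex bank defaults, and each of its creditors loses between $2$ and $7/3$. Hence an edge bank with an endpoint in $U$ is solvent.

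Giving one unit to each vertex of a smallest cover therefore leaves a shortfall of at most $7$ per vertex bank and none elsewhere. With $b=28hM$, we obtain
\begin{align}\label{eq:rhoupper}
\rho_b\le(\tau+h)M .
\end{align}

An edge bank $i$ with no endpoint in $U$ has funds of at most $\lambda_2-1+y_i$. So either $y_i\ge1$, or it defaults with a shortfall of at least $(1-\alpha)\lambda_2=1456$. Let $\psi'_k(U)$ be the number of vertices in $U$ plus the number of edges with no endpoint in $U$, counted in the $G'$-part of block $k$. Define $\psi_k''(U)$ in the same way for the $G''$-part. Then
\[
\sum_{k=1}^M\big(\psi_k'(U)+\psi_k''(U)\big)\le|y|+\frac{\Lambda_\alpha(A+y,L)}{1456}.
\]
Adding one endpoint of each uncovered edge produces a cover, so $\psi_k'(U)\ge\tau$. Consequently,
\begin{align}\label{eq:cover}
|y|+\frac{\Lambda_\alpha(A+y,L)}{1456}\ge2\tau M-\sum_{k=1}^M\big(\psi_k'(U)-\psi_k''(U)\big).
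\end{align}

\emph{Step 3: a local rule treats the two parts alike.} Fix $c$ and $\xi$. All realisations are relabellings of one network, so $R$ is constant. For $j=(\zeta,\theta)\in\{0,1\}^B\times\R$, let $U_j$ be the set of vertex banks whose score is at least $\theta$ when $R'$ is replaced by $\zeta$. In every scenario, the set $U$ produced by the rule is one of the sets $U_j$. Put
\[
X_k(j)=\psi_k'(U_j)-\psi_k''(U_j)\in[-5h,5h].
\]
The process $X_k$ depends only on the labelling of block $k$, so $X_1,\dots,X_M$ are independent.

By the girth condition, the balls of radius $T+2$ around the edge banks of a block are isomorphic trees, with the same assets and liabilities. Such a ball determines $\mathcal N_T$ for both endpoints of the edge. The labels are uniformly random, so the probability that a vertex lies in $U_j$ is the same for all vertices of the block. Likewise, the probability that an edge has no endpoint in $U_j$ is the same for all its edges. Hence $\E[X_k(j)]=0$.

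Let $(\tilde X_k)$ be an independent copy of $(X_k)$, and let $(\varepsilon_k)$ be independent fair signs. The scores take finitely many values, so the suprema below are finite maxima. Symmetrisation gives
\begin{align*}
\E\sup_j\sum_kX_k(j)&\le\E\sup_j\sum_k\big(X_k(j)-\tilde X_k(j)\big)\\
&=\E\sup_j\sum_k\varepsilon_k\big(X_k(j)-\tilde X_k(j)\big)\le2\,\E\sup_j\sum_k\varepsilon_kX_k(j).
\end{align*}
For a given labelling there are at most $2^B(4hM+1)$ distinct sets $U_j$. By Theorem \ref{thm:massart}, the right-hand side is at most
\[
10h\sqrt{2M\log\big(2^B(4hM+1)\big)}.
\]
Choose $M$, depending only on $h$ and $B$, so large that this is at most $hM/52$.

Suppose that the rule meets the risk constraint with budget $c$. Its expected shortfall is then at most $b$, and $b/1456=hM/52$. Taking expectations in \eqref{eq:cover}, also over $\xi$, yields $c\ge2\tau M-hM/26$. With \eqref{eq:rhoupper},
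\[
c-\rho_b\ge(\tau-h)M-\frac{hM}{26}\ge\frac{hM}{26}=\frac{(1-\alpha)\Gamma}{227760}.\qedhere
\]
\end{proof}

\section{Conclusion}
Optimal scenario-dependent bailouts exist under monotonicity and semicontinuity alone. How well message passing approximates them depends on the contagion mechanism. For the Eisenberg--Noe shortfall, a depth of order $1/\varepsilon$ is necessary and sufficient for an excess capital of $\varepsilon$ times the total liabilities, uniformly in the number of banks. One explicit GNN without node IDs achieves this. Under any positive bankruptcy costs and for small $\varepsilon$, no depth that is independent of the number of banks suffices.

These are worst-case statements about what the architectures can represent. They do not show that training finds the weights constructed here. It would be interesting to know which other convex aggregation functions admit the rate $1/T$, and which classes of networks admit a rate under bankruptcy costs.

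\appendix
\section{Classical results}

\begin{thm}[Tarski \cite{Tarski}]\label{thm:tarski}
An increasing map $\Psi$ from a complete lattice to itself has a greatest fixed point. It is the greatest element of $\{w\mid w\le\Psi(w)\}$.
\end{thm}

\begin{thm}[Brown and Purves; a special case of {\cite[Corollary 1]{BP}}]\label{thm:BP}
Let $D\subseteq\R^k\times\R^N$ be a Borel set with compact sections $D_x$. Let $f:D\to\R$ be Borel, with each $f(x,\cdot)$ lower semicontinuous on $D_x$. Then $\{x\mid D_x\ne\emptyset\}$ is Borel, and there is a Borel map $H$ on this set such that $H(x)$ minimises $f(x,\cdot)$ over $D_x$.
\end{thm}

\begin{thm}[Massart's finite class lemma \cite{Massart}]\label{thm:massart}
Let $\mathcal V\subset\R^M$ be a finite, non-empty set of vectors of Euclidean norm at most $\varrho$, and let $\varepsilon$ be uniform on $\{-1,1\}^M$. Then $\E\max_{w\in\mathcal V}\langle\varepsilon,w\rangle\le\varrho\sqrt{2\log\#\mathcal V}$.
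\end{thm}

\begin{thm}[Bollob\'as \cite{Bollobas}]\label{thm:bollobas}
There are cubic graphs of arbitrarily large girth in which every independent set contains less than $6/13$ of the vertices.
\end{thm}

\end{document}
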